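# Optimal Positive-Unlabeled Learning with Combinatorial and Sparse Partial Optimal Transport

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks what Partial Optimal Transport (POT) can learn from positive and unlabeled (PU) data. We first show that one POT problem with a 0/1 cost yields a minimax-optimal classifier. For bounded label noise and a $C^\beta$ decision boundary in $\mathbb R^d$, $1<\beta\le2$, its error from $m$ labeled points is $\mathcal O(m^{-\beta/(\beta+d-1)})$. The densities need no smoothness, and the classifier is optimally robust to displaced and corrupted labeled points. To our knowledge, this is the first convex program that attains the Mammen–Tsybakov rate. We then study the usual rule, which labels a point by the mass it receives. With quadratic regularization, this rule reaches the Bayes error in every separable metric space. Without regularization it has the error of the nearest neighbor rule, and with entropic regularization it can fail on the real line for every regularization strength.**

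## I. Introduction

Partial Optimal Transport moves a prescribed mass between two measures at minimum cost. Chapel et al. [2] applied it to PU learning: the labeled positives are transported onto the unlabeled sample, and the points that receive mass are declared positive. Entropic solvers for POT were analyzed in [3]. The recent paper [1] adds a combinatorial solver, which combines [4] with dummy points, and a sparse solver based on quadratic regularization [5]. Its PU experiments show that a cheaper plan need not be a better classifier. On one dataset the exact linear program has accuracy 0.16, while the sparse solver has 0.86. This leads us to ask which POT problem should be solved, and how well it can classify. Risk bounds exist for PU learning by empirical risk minimization [6, 7], but we know of none for transport.

The natural benchmark is due to Mammen and Tsybakov [8, 9]. With bounded noise and a $C^\beta$ boundary, the optimal error is of order $m^{-\beta/(\beta+d-1)}$. Their estimators, like those of [10], minimize the 0/1 loss over a large nonconvex class. Dyadic trees are fast, but their rate $(\log m/m)^{1/d}$ does not improve for $\beta>1$ [11]. Wedgelets exploit more smoothness in the plane by searching over line segments in every cell [12]. The $r$-convex hull reaches $(\log m/m)^{2/(d+1)}$ in the noiseless problem of support estimation [13]. Transport looks like a poor candidate here, since empirical measures converge in Wasserstein distance no faster than $m^{-1/d}$.

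Our contributions are the following.

- We propose CutPOT, which scatters dummy points through the feature space, solves one POT problem, and classifies with the dual solution. It attains the rate $m^{-\beta/(\beta+d-1)}$ for $1<\beta\le2$, without logarithmic factors. It therefore locates the boundary more finely than the spacing of the sample (Theorem 3.1).
- If the labeled points are moved by $\rho$ and a fraction $\alpha$ of them is corrupted, the error grows by $\mathcal O(\rho+\alpha)$. All three terms are optimal (Theorem 3.2).
- The quadratic program of [1], with a regularization strength computed from the data, is Bayes consistent for every distribution on every separable metric space (Theorem 4.1).
- Neither the exact plan nor the entropic plan has this property (Theorem 4.2).

Several ingredients come from other areas. The link between 0/1-cost transport and dilated sets is known from adversarial classification [14, 15]. Our dummy points generate the nonlocal perimeter studied in [16, 17]. Certifying a smooth set with a vector field follows the calibration argument for total variation in [18]. Consistency of a convex graph total variation classifier is proved in [19], and transport potentials are used as PU classifiers in the experiments of [20].

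## II. Preliminaries

### A. Notation

Matrices and vectors are bold, and $\mathbf r(I)=\sum_{i\in I}r_i$. Let $D=[0,1]^d$. For $S\subseteq\mathbb R^d$, $|S|$ is the volume of $S\cap D$ and $S^c$ is the complement. An *$h$-ball* is a closed Euclidean ball of radius $h$, and $S^h$ is the union of the $h$-balls centered in $S$. We write $\lesssim$ for an inequality up to a factor that depends only on the parameters $d,\beta,K$ of Definition 1. A term $o_P(1)$ tends to zero in probability.

### B. Partial Optimal Transport Formulation

Given marginals $\mathbf r,\mathbf c$, a cost matrix $\mathbf C$ and a mass $s\le\min\{\|\mathbf r\|_1,\|\mathbf c\|_1\}$, POT is the linear program

$$\min_{\mathbf X,\mathbf p,\mathbf q\ge0}\langle\mathbf C,\mathbf X\rangle\quad\text{s.t.}\quad\mathbf X\mathbf 1+\mathbf p=\mathbf r,\quad\mathbf X^\top\mathbf 1+\mathbf q=\mathbf c,\quad\mathbf 1^\top\mathbf X\mathbf 1=s.\tag{1}$$

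Suppose that $\mathbf C$ is a 0/1 matrix and $s=\min\{\|\mathbf r\|_1,\|\mathbf c\|_1\}$. The zero-cost part of an optimal plan is then a maximum flow on the zero-cost entries. Let $\Gamma(I)$ be the set of columns joined at zero cost to some row of $I$. The dual problem is

$$\max_I\ \mathbf r(I)-\mathbf c(\Gamma(I)).\tag{2}$$

By the max-flow min-cut theorem, (2) is solved by the rows that are reachable in the residual graph from the rows that the flow leaves unsaturated.

### C. Positive-Unlabeled Learning

Let $z$ have law $U$ and label $y\in\{0,1\}$. Put $\eta(z)=\Pr(y=1\mid z)$ and $\pi=\mathbb Ey\in(0,1)$. We observe independent labeled points $x_1,\dots,x_m$ with law $P$, and independent points $z_1,\dots,z_n$ with law $U$ whose labels $y_j$ are hidden. As in [2], $\pi$ is given. The *selected completely at random* (SCAR) assumption is $\pi\,dP=\eta\,dU$.

The Bayes error is $R^*=\int\min\{\eta,1-\eta\}\,dU$, and it is attained by $B=\{\eta>1/2\}$. The error of a set $S$ exceeds $R^*$ by $\int_{S\triangle B}|2\eta-1|\,dU$.

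## III. Combinatorial POT for Minimax-Optimal Classification

### A. Smooth Decision Boundaries

*Definition 1:* Let $d\ge2$, $1<\beta\le2$ and $K\ge2$. A problem belongs to $\mathcal F(\beta,K)$ if $P$ and $U$ have densities $f_p,f_u\le K$ on $D$ and there is a set $B=\{F\le0\}$ such that:

- **(A1)** $\pi f_p-\frac12f_u\ge1/K$ on $B$, and $\pi f_p-\frac12f_u\le-1/K$ on $D\setminus B$.
- **(A2)** $F:\mathbb R^d\to\mathbb R$ satisfies $\|\nabla F\|\le K$ and $\|\nabla F(x)-\nabla F(x')\|\le K\|x-x'\|^{\beta-1}$. Also, $\|\nabla F\|\ge1/K$ wherever $|F|\le1/K$, and $F>1/K$ outside $[1/K,1-1/K]^d$.

Under SCAR, $\pi f_p-\frac12f_u=(\eta-\frac12)f_u$. Then (A1) is the bounded noise condition, $B$ is the Bayes set, and the excess error of $S$ is at most $K|S\triangle B|$. This section does not otherwise use SCAR. Any selection bias or error in $\pi$ that preserves these conditions is allowed.

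*Definition 2:* For $\rho,\alpha\in[0,1]$, the labeled sample is *$(\r, \alpha)$-corrupted* if an adversary who sees all data moves each labeled point by at most $\rho$ within $D$, and then replaces at most $\alpha m$ of them by arbitrary points of $D$.

### B. CutPOT: Classification from the Dual Solution

The extended formulation in [1, 2] adds one dummy row and one dummy column. We add many, and give each a location. Every row and column carries a ball. The ball of a data point is the point itself, and the ball of a dummy point has radius $h$.

---

**Algorithm 1** CutPOT

**Input:** points $x_i$ and $z_j$; prior $\pi$; bound $K$; radius $h$

1. Draw $n$ independent uniform dummy points in $D$.
2. Create a row of mass $\pi/m$ for each $x_i$, and a column of mass $1/(2n)$ for each $z_j$.
3. Create a row and a column, each of mass $4K/n$, for every dummy point.
4. Set $C_{ij}=0$ if the balls of row $i$ and column $j$ intersect, and $C_{ij}=1$ otherwise.
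5. Solve (1) with $s=\min\{\|\mathbf r\|_1,\|\mathbf c\|_1\}$, and extract a solution $I$ of (2).

**Output:** the union $\widehat B$ of the balls of the dummy rows in $I$

---

*Theorem 3.1:* There is a constant $a=a(d,K)>0$ with the following property. Let $n\ge m$ and

$$\Delta=m^{-\beta/(\beta+d-1)}+\rho,\qquad h=a\,\Delta^{(2-\beta)/\beta}.$$

For every problem in $\mathcal F(\beta,K)$ and every $(\rho,\alpha)$-corruption,

$$\mathbb E\,|\widehat B\triangle B|\ \lesssim\ m^{-\beta/(\beta+d-1)}+\rho+\alpha .$$

If $I$ solves (2) only to additive accuracy $\varepsilon$, the bound holds with an extra term $\varepsilon$.

We outline the argument here. Complete proofs of all results are in the Appendix.

*Proof sketch:*

**Step 1:** The set $I$ determines four nested subsets of $D$, each a union of $h$-balls or the complement of one. The value of $I$ is at most a signed sum of their empirical masses.

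**Step 2:** At the population level, the dummy points charge for the volume of a boundary layer. Shifting space along the normal field shows that this penalty does not displace a smooth boundary.

**Step 3:** Locally, a union of $h$-balls is described by the support function of a convex body. Such unions therefore have the metric entropy of $C^2$ surfaces.

**Step 4:** A fluctuation far from the true boundary costs the volume of a whole ball. Only the cells near the boundary contribute to the error. ■

*Theorem 3.2:* Let $K$ be large enough in terms of $d$. For every $n$, every estimator has a problem in $\mathcal F(\beta,K)$ and a $(\rho,\alpha)$-corruption on which

$$\mathbb E|\widehat B\triangle B|\gtrsim m^{-\beta/(\beta+d-1)}+\rho+\alpha .$$

The problem can be chosen to satisfy SCAR, and the same bound holds for the excess error.

The first term of this lower bound is classical [8, 9]. We check that it persists for PU data with known $\pi$.

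*Remark 3.3:* CutPOT takes $\mathcal O(dn^2)$ operations plus one maximum flow on $\mathcal O(n)$ vertices. The flow takes $n^{2+o(1)}$ time when the masses have a polynomially bounded common denominator [21]. For $\beta=2$, the radius is a constant that does not depend on $m$, $n$, $\rho$ or $\alpha$.

*Remark 3.4:* The proof treats $P$ and $U$ as two unrelated distributions. It applies unchanged to supervised classification, with the negative sample as columns of total mass $1-\pi$.

## IV. Sparse POT for Universal Consistency

We now drop all smoothness and noise assumptions and study the rule of [2]. The data lie in a separable metric space and satisfy SCAR, and $m,n\to\infty$. The cost is $C_{ij}=\psi(\operatorname{dist}(x_i,z_j))$, where $\psi$ is bounded, continuous, nondecreasing, and zero only at $0$. This includes the squared distance on a bounded space.

Take $\mathbf c=\mathbf 1_n$ and $\mathbf r=(s/m)\mathbf 1_m$ with $s/n\to\pi$, so that $\mathbf p=\mathbf 0$. The point $z_j$ receives mass $w_j=1-q_j$ and is labeled positive if $w_j>1/2$. Let $\mathrm{err}_n$ be the fraction of wrong labels. The regularized problem is to minimize

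$$\langle\mathbf C,\mathbf X\rangle+\gamma\Big(\sum_{i,j}\phi(X_{ij})+\sum_j\phi(q_j)\Big)\tag{3}$$

under the constraints of (1). The choice $\phi(t)=t^2$ gives the program of [1], and $\phi(t)=t\log t$ gives that of [3]. Both regularize the slack as well as the plan.

To choose $\gamma$ we build a reference plan $\bar{\mathbf X}$. Let $k=\lceil\sqrt{\min\{m,n\}}\rceil$, and let $V_1,\dots,V_k$ be the Voronoi cells of $z_1,\dots,z_k$, with ties broken by index. If $V_l$ contains row mass $R_l$ and $n_l$ columns, spread mass $\min\{R_l,n_l\}$ evenly over its row-column pairs. Then complete the plan arbitrarily, and put $\omega=\langle\mathbf C,\bar{\mathbf X}\rangle/n$.

*Theorem 4.1:* Let $\phi$ be strictly convex and continuously differentiable on $[0,1]$. Suppose that $\gamma\to0$ and $\omega/\gamma\to0$ in probability, which always holds for $\gamma=\sqrt\omega+1/n$. Then the minimizer of (3) satisfies

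$$\frac1n\sum_j|w_j-\eta(z_j)|\to0\quad\text{and}\quad\mathrm{err}_n\to R^*$$

in probability. The same is true of any plan, computed from the observed points, whose objective is within $o_P(\gamma n)$ of the minimum.

*Proof sketch:*

**Step 1:** Every plan of vanishing average cost has weights that converge weakly to $\eta$.

**Step 2:** Since $\phi'(0)$ is finite, the penalty on the plan becomes negligible once its mass is spread out.

**Step 3:** The remaining penalty on the slack is strictly convex, which turns weak convergence into strong convergence. ■

For comparison, the $k$-nearest neighbor rule is not consistent in all separable metric spaces [22]. Supervised rules with this property were found in [23, 24], and our reference plan borrows the prototype partition of [24].

*Theorem 4.2:*

(a) If $s/m$ is an integer, every optimal vertex of (1) satisfies $\mathrm{err}_n\to2\int\eta(1-\eta)\,dU$ in probability, for every distribution.

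(b) Let $\phi(t)=t\log t$, $C_{ij}=|x_i-z_j|^2$ and $m=s=\lfloor\pi n\rfloor$. There are a distribution on $[0,2]\times\{0,1\}$ and a constant $c_0>0$ such that $\Pr(\mathrm{err}_n\ge R^*+c_0)\to1$, however $\gamma>0$ is chosen from the observed points.

*Remark 4.3:* The limit in (a) is the Cover–Hart error of the nearest neighbor rule [25], which can be nearly $2R^*$. A finite slope of $\phi$ at zero is what permits zero entries in a plan. So the property that makes the solver of [1] sparse also makes it universally consistent.

## V. Conclusions and Future Works

We showed that a single POT problem classifies at the minimax rate, provided that dummy points are spread through space and the dual solution is used. For the usual primal rule, quadratic regularization gives universal consistency, while exact and entropic transport do not.

The rate theorem needs bounded noise, and its constants depend on $d$. The algorithm takes $K$ and $\beta$ as inputs, and also $\rho$ when $\beta<2$. The results of Section IV are asymptotic and do not predict the accuracies reported in [1]. It remains open whether a convex program can be optimal for $\beta>2$, or under general margin conditions.

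## VI. Appendix: Proofs of Theorems and Lemmas

### A. Lemmas for Theorem 3.1

We may assume that $\Delta$ is smaller than any given constant depending on $d,\beta,K$, since otherwise the theorem is trivial. The ratio $\Delta/h=\Delta^{2(\beta-1)/\beta}/a$ is then also as small as we wish. We take $a\le1/2$, so that $h\le1/2$.

*Lemma 1:* For small enough $a$, there are a compact set $\widetilde B\subset D$ and diffeomorphisms $T_\pm$ of $\mathbb R^d$ that preserve $D$, such that:

(i) $|\widetilde B\triangle B|\lesssim\Delta$, and the points within $11h$ of $\partial\widetilde B$ have volume $\lesssim h$;

(ii) $\|T_\pm x-x\|\le h$, and the Jacobians satisfy $|J_\pm-1|\le1/(16K^2)$;

(iii) $T_+(\widetilde B)=\widetilde B^h$, $T_-(\widetilde B^c)=(\widetilde B^c)^h$, and $\widetilde B^c$ is a union of $h$-balls.

*Proof:* Let $\ell=\Delta^{1/\beta}$. Convolve $F$ with an even smooth mollifier supported in an $\ell$-ball. By (A2), the result $\widetilde F$ satisfies

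$$|\widetilde F-F|\le K\Delta,\qquad\|\nabla\widetilde F-\nabla F\|\le K\ell^{\beta-1},\qquad\|\nabla^2\widetilde F\|\le C_0\ell^{\beta-2}=C_0a/h,$$

where $C_0=C_0(d,K)$. Put $\widetilde B=\{\widetilde F\le0\}$.

Cover $D$ by $\mathcal O(1)$ cubes on which $\nabla F$ varies by at most $1/(2K)$. In a cube that meets $\{|F|\le1/K\}$, the function $F$ increases at rate at least $1/(2K)$ in a fixed direction. Hence $|\{|F|\le t\}|\lesssim t$ for all $t>0$. This gives (i).

Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(0)=1$ and support in $[-\frac1{2K},\frac1{2K}]$. Define

$$\xi=\chi(\widetilde F)\,\frac{\nabla\widetilde F}{\|\nabla\widetilde F\|},\qquad T_\pm x=x\pm h\,\xi(x).$$

The support of $\xi$ lies in the interior of $D$, and on it $\|\nabla\widetilde F\|\ge1/(2K)$. So $h\|\nabla\xi\|\le C_1a$ for some $C_1=C_1(d,K)$. For small $a$, the maps $T_\pm$ are therefore diffeomorphisms that satisfy (ii). They preserve $D$ because they fix its complement pointwise.

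Let $x\in\partial\widetilde B$, and let $x'$ lie in the open ball of radius $2h$ about $x\pm2h\xi(x)$. Then $\|x'-x\|^2<\pm4h\langle x'-x,\xi(x)\rangle$. Taylor's formula gives

$$\pm\widetilde F(x')\ge\|x'-x\|^2\Big(\frac1{8Kh}-\frac{C_0a}{2h}\Big)>0.\tag{4}$$

A point of $\widetilde B^c$ within $2h$ of $\widetilde B$ lies in the outer ball at its nearest boundary point. That open ball is a union of $h$-balls. Any other point of $\widetilde B^c$ is the center of an $h$-ball in $\widetilde B^c$. So $\widetilde B^c$ is a union of $h$-balls.

Now let $x$ be interior to $\widetilde B$. By (4), the $h$-ball about $x$ misses $T_+(\partial\widetilde B)=\partial T_+(\widetilde B)$. This ball is connected and contains $T_+x$, so it lies in $T_+(\widetilde B)$. Since $\widetilde B$ is the closure of its interior, $\widetilde B^h\subseteq T_+(\widetilde B)$. The reverse inclusion follows from (ii). The same argument for $x\in\widetilde B^c$ gives the identity for $T_-$. ■

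Let $\mathcal G$ consist of the Borel unions of $h$-balls and their complements. Divide $D$ into congruent cubic *cells* of diameter between $h/2$ and $h$. Put

$$H=(h/\Delta)^{(d-1)/2},\qquad b=\Delta h^{d-1}.$$

Since $h\Delta=a\Delta^{2/\beta}$, we have

$$H/b\lesssim\Delta^{-(\beta+d-1)/\beta}\le m.\tag{5}$$

We use Bronshtein's theorem [26]. It states that the support functions of the convex bodies in a fixed ball of $\mathbb R^d$ have a $\theta$-net of size $\exp(\mathcal O(\theta^{-(d-1)/2}))$ in the uniform norm on the unit sphere.

*Lemma 2:* For each cell $Q$, there are $e^{\mathcal O(H)}$ pairs $G^-\subseteq G^+\subseteq Q$ with $|G^+\setminus G^-|\lesssim b$ and the following property. For every $G\in\mathcal G$, one of the pairs satisfies

$$1_{G^-}(x)\le1_G(x')\le1_{G^+}(x)\quad\text{whenever }x\in Q\text{ and }\|x'-x\|\le\Delta.$$

*Proof:* By taking complements, it suffices to treat unions of balls. Rescale so that the balls have radius $1$, and put $\theta=\Delta/h$. Only centers within distance $2$ of $Q$ matter. Split that region into $\mathcal O(1)$ fixed pieces, each contained in a $\frac12$-ball. It suffices to treat the centers in one piece, since we can then take unions of the pairs.

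So let $G$ be a nonempty union of unit balls whose centers $v$ satisfy $\|v\|\le1/2$. The ball about $v$ has the radial function

$$g_v(u)=\langle v,u\rangle+\sqrt{(1-\|v\|^2)\|u\|^2+\langle v,u\rangle^2},\qquad\|u\|=1.$$

On $\mathbb R^d$, this expression is a linear function plus a norm. Hence $g=\sup_vg_v$ is the support function of a convex body. It is $\frac32$-Lipschitz, with values in $[\frac12,\frac32]$ on the sphere.

The function $x\mapsto\|x\|-g(x/\|x\|)$ is negative only in $G$ and positive only outside $G$. It is $7$-Lipschitz on $\{\|x\|\ge1/4\}$, and $G$ contains the $\frac12$-ball about the origin. Choose $\tilde g$ from a $\theta$-net for these functions $g$, and put

$$G^\pm=\{x\in Q:\ \|x\|\le\tilde g(x/\|x\|)\pm9\theta\}.$$

This pair has the required property, and $G^+\setminus G^-$ has volume $\lesssim\theta$. Scaling back gives volume $\lesssim\theta h^d=b$. ■

*Lemma 3:* Fix $\tau\in(0,1)$. Let $v_1,\dots,v_N$, with $N\ge m$, be independent with density $f\le K$ on $D$. With probability at least $1-\Delta$, the following holds for all $G_1,G_2\in\mathcal G$ and all $v_i'\in D$ with $\|v_i'-v_i\|\le\Delta$:

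$$\Big|\frac1N\sum_i(1_{G_1}-1_{G_2})(v_i')-\int(1_{G_1}-1_{G_2})f\Big|\lesssim\tau|G_1\triangle G_2|+\frac b\tau\,M(G_1,G_2).$$

Here $M(G_1,G_2)$ is the number of cells within distance $\Delta$ of $(G_1\triangle G_2)\cap D$.

*Proof:* For a function $g$ with values in $\{-1,0,1\}$, Bernstein's inequality gives

$$\Big|\frac1N\sum_ig(v_i)-\int gf\Big|\le\tau\int|g|f+\frac{2t}{\tau N}$$

with probability at least $1-2e^{-t}$. Apply this in every cell, and for every two pairs from Lemma 2, to

$$g^+=1_{G_1^+}-1_{G_2^-}\quad\text{and}\quad g^-=1_{G_1^-}-1_{G_2^+}.$$

Take $t$ to be a large multiple of $H$. The total failure probability is $\lesssim h^{-d}e^{-H}$. This is below $\Delta$, because $H$ grows as a positive power of $1/\Delta$. By (5), $t/N\lesssim b$.

Split the sum in the lemma according to the cell $Q$ that contains $v_i$, and split the integral by cells. In each cell, the summands and the integrand lie between $g^-$ and $g^+$. Moreover,

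$$\int(g^+-g^-)f\lesssim b,\qquad\int|g^\pm|f\lesssim|(G_1\triangle G_2)\cap Q|+b.$$

So $Q$ contributes $\lesssim\tau|(G_1\triangle G_2)\cap Q|+b/\tau$. Cells that are not counted by $M$ contribute zero. ■

### B. Proof of Theorem 3.1

**Step 1: Four nested sets.** Let $S_2=\widehat B$. Let $S_3$ be the complement of the union of the balls of the dummy columns outside $\Gamma(I)$. Put

$$S_1=\big((D\setminus S_2)^h\big)^c,\qquad S_4=(S_3\cap D)^h.$$

All four sets belong to $\mathcal G$, and inside $D$ we have $S_1\subseteq S_2\subseteq S_3\subseteq S_4$. The definition of the cost gives two facts:

- the dummy rows of $I$ lie in $S_1$, and its labeled rows lie in $S_3$;
- the unlabeled columns in $S_2$ and the dummy columns in $S_4$ belong to $\Gamma(I)$.

Let $\widehat P$ and $\widehat U$ be the empirical laws of the observed samples. Let $\widehat V$ give mass $4K/n$ to each dummy point. Then

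$$\mathbf r(I)-\mathbf c(\Gamma(I))\le\widehat\Pi(S):=\widehat V(S_1)-\tfrac12\widehat U(S_2)+\pi\widehat P(S_3)-\widehat V(S_4).$$

We compare these sets with

$$B_1=\big((\widetilde B^c)^h\big)^c,\qquad B_2=B_3=\widetilde B,\qquad B_4=\widetilde B^h.$$

They belong to $\mathcal G$ by Lemma 1(iii), and we write $B_\bullet$ for the quadruple. The rows whose balls lie in $\widetilde B$ are joined only to columns whose balls meet $\widetilde B$. So this set of rows has value at least $\widehat\Pi(B_\bullet)$ in (2). It follows that

$$\widehat\Pi(B_\bullet)\le\widehat\Pi(S)+\varepsilon.\tag{6}$$

**Step 2: The population gap.** Define $\Pi$ in the same way as $\widehat\Pi$, using $P$, $U$ and $4K|\cdot|$. In this step all sets are intersected with $D$.

Since $T_\pm$ move points by at most $h$, we have $S_1\subseteq T_-S_2$ and $T_+S_3\subseteq S_4$. Put $\sigma=\pi f_p-\frac12f_u+4K(J_--J_+)$. A change of variables gives

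$$\Pi(S)=\int_{S_2}\sigma+\int_{S_3\setminus S_2}(\pi f_p-4KJ_+)-4K|T_-S_2\setminus S_1|-4K|S_4\setminus T_+S_3|.$$

By Lemma 1(iii), $B_1=T_-\widetilde B$ and $B_4=T_+\widetilde B$. Hence

$$\Pi(B_\bullet)=\int_{\widetilde B}\sigma\ge\int_B\sigma-\mathcal O(\Delta).$$

By (A1) and Lemma 1(ii), $\sigma\ge\frac1{2K}$ on $B$ and $\sigma\le-\frac1{2K}$ off $B$. Also $\pi f_p-4KJ_+\le-K$. Therefore

$$\Pi(B_\bullet)-\Pi(S)\ge\frac{|S_2\triangle B|}{2K}+K|S_3\setminus S_2|+4K|T_-S_2\setminus S_1|+4K|S_4\setminus T_+S_3|-\mathcal O(\Delta).$$

Let $\mathcal E=\sum_{k=1}^4|S_k\triangle B_k|$. Since $J_\pm\le2$,

$$|S_1\triangle B_1|\le|T_-S_2\setminus S_1|+2|S_2\triangle\widetilde B|,\qquad|S_4\triangle B_4|\le|S_4\setminus T_+S_3|+2|S_3\triangle\widetilde B|.$$

Together with Lemma 1(i), these bounds give

$$\mathcal E\lesssim\Pi(B_\bullet)-\Pi(S)+\Delta.\tag{7}$$

**Step 3: Counting cells.** We claim that for each $k$,

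$$M(S_k,B_k)\lesssim h^{1-d}+h^{-d}\mathcal E.\tag{8}$$

By Lemma 1(i), there are $\lesssim h^{1-d}$ cells within $10h$ of $\partial\widetilde B$. Take any other cell counted by $M$, and a point $x\in(S_k\triangle B_k)\cap D$ within distance $\Delta$ of it. The $2h$-ball about $x$ either lies in $B_1$ or misses $B_4$.

- In the first case $x\notin S_k$, so $x\notin S_1$. Then $x$ lies in an $h$-ball, centered in $D$, that is contained in $B_1\setminus S_1$.
- In the second case $x\in S_k$, so $x\in S_4$. Then $x$ lies in an $h$-ball, centered in $D$, that is contained in $S_4\setminus B_4$.

Either ball has volume $\gtrsim h^d$ inside $D$. Each point lies in the balls of only $\mathcal O(1)$ cells. This proves (8).

**Step 4: Conclusion.** Apply Lemma 3 to the labeled, unlabeled and dummy samples. It covers the displacements, since $\rho\le\Delta$. The replaced points change $\widehat P(S_3)-\widehat P(B_3)$ by at most $2\alpha$. By (6)–(8), with probability at least $1-3\Delta$,

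$$\mathcal E\lesssim\varepsilon+\alpha+\tau\mathcal E+\frac1\tau\Big(\Delta+\frac\Delta h\,\mathcal E\Big).$$

Choose $\tau$ to be a small constant, and then take $\Delta/h$ small. The terms containing $\mathcal E$ on the right are absorbed into the left, so $\mathcal E\lesssim\Delta+\alpha+\varepsilon$. Finally, $|\widehat B\triangle B|\le\mathcal E+\mathcal O(\Delta)$, and the error is at most $1$ on the exceptional event. ■

### C. Proof of Theorem 3.2

Let $f_u=1$, and let $\eta$ equal $3/4$ on $B$ and $1/4$ elsewhere. Put $f_p=\eta/\pi$. The excess error is then $\frac12|\widehat B\triangle B|$. All the sets below have the same volume, so $\pi$ and the unlabeled sample carry no information.

Fix a smooth $F_0$ that satisfies (A2) with $K/4$ in place of $K$, and equals $x_d-\frac12$ near the center of $D$. Let $\varphi\ne0$ be a smooth compactly supported function on $\mathbb R^{d-1}$ with zero integral. On the flat part of the boundary, place $\asymp\ell^{1-d}$ disjoint bumps $\pm t\varphi(\cdot/\ell)$, using a fixed cutoff in $x_d$ to modify $F_0$.

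Condition (A2) holds if $t\le c\ell^\beta$ for a small constant $c$. Changing one sign changes $B$ on a set of volume $\asymp t\ell^{d-1}$. It changes $P$ by $\mathcal O(t\ell^{d-1})$ in total variation.

- **Sampling.** Take $\ell\asymp m^{-1/(\beta+d-1)}$ and $t=c\ell^\beta$. One sign change moves the law of the whole sample by at most $1/2$ in total variation. Assouad's lemma gives error $\gtrsim t\asymp m^{-\beta/(\beta+d-1)}$.
- **Replacement.** Take one bump with $\ell\asymp1$ and $t\asymp\alpha$, so that the two laws are within $\alpha/2$ in total variation. By Markov's inequality, optimally coupled samples differ in at most $\alpha m$ points with probability at least $1/2$. On that event the adversary turns one sample into the other. One of the two problems therefore has error $\gtrsim\alpha$.
- **Displacement.** Take a smooth divergence-free field that is supported in $D$ and is a nonzero constant near $\{F_0\le0\}$. Its flow for time $c\rho$ preserves volume, moves points by at most $\rho$, and translates this set by $\asymp\rho$. It maps the labeled law of the first problem to that of the translated problem. One of the two therefore has error $\gtrsim\rho$.

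The largest of the three bounds is at least a third of their sum. ■

### D. Proofs of Theorems 4.1 and 4.2(a)

Write $\eta_j=\eta(z_j)$, and let $\hat y_j$ be the predicted label. Given the observed points, the hidden labels are independent with means $\eta_j$. Hence

$$\mathrm{err}_n=\frac1n\sum_j\big(\eta_j+\hat y_j(1-2\eta_j)\big)+o_P(1)=R^*+\frac1n\sum_{j:\ \hat y_j\ne1\{\eta_j>1/2\}}|2\eta_j-1|+o_P(1).\tag{9}$$

*Lemma 4:* If $\langle\mathbf C,\mathbf X\rangle=o_P(n)$, then $\frac1n\sum_j(w_j-\eta_j)f(z_j)=o_P(1)$ for every bounded measurable $f$.

*Proof:* First let $f$ be bounded and Lipschitz. For each $\theta>0$, there is an $A_\theta$ such that $|f(x_i)-f(z_j)|\le\theta+A_\theta C_{ij}$. Summing against $\mathbf X$ gives

$$\frac1n\sum_jw_jf(z_j)=\frac s{nm}\sum_if(x_i)+o_P(1).$$

By SCAR, the right side tends to $\int f\eta\,dU$, and so does $\frac1n\sum_j\eta_jf(z_j)$. The general case follows because bounded Lipschitz functions are dense in $L^1(U)$ and $|w_j-\eta_j|\le1$. ■

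Let $\phi$ be as in Theorem 4.1. Subtracting an affine function from $\phi$ changes (3) by a constant. So we assume $\phi(0)=\phi'(0)=0$, which makes $\phi$ nonnegative.

*Lemma 5:* The reference plan satisfies

$$\omega=o_P(1),\qquad\sum_{i,j}\phi(\bar X_{ij})=o_P(n),\qquad\frac1n\sum_j\phi(\bar q_j)\le\int\phi(1-\eta)\,dU+o_P(1).$$

*Proof:* Condition on $z_1,\dots,z_k$. Binomial variance bounds and the Cauchy–Schwarz inequality give

$$\mathbb E\sum_l\Big(\Big|\frac{R_l}n-\int_{V_l}\eta\,dU\Big|+\Big|\frac{n_l}n-U(V_l)\Big|\Big)=\mathcal O\Big(\sqrt{\frac k{\min\{m,n\}}}+\Big|\frac sn-\pi\Big|\Big)\to0.\tag{10}$$

Since $\eta\le1$, the completion step moves mass $\sum_l(R_l-n_l)^+=o_P(n)$. It can be ignored, because $\psi$ is bounded and $\phi$ is Lipschitz.

By separability, for $U$-almost every point, all balls around it have positive measure. The same holds $P$-almost everywhere, since $\pi P\le U$. So for each $\theta>0$, all but a vanishing fraction of both samples lies within $\theta$ of $\{z_1,\dots,z_k\}$. This gives $\omega\le\psi(2\theta)+o_P(1)$, which proves the first claim.

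For fixed $L$, the cells with at most $L$ rows carry mass at most $kLs/m=o(n)$. In the other cells, every entry is at most $1/L$. Since $\phi(t)/t\to0$ as $t\to0$, the second claim follows.

The function $\Psi(R,N)=N\phi((1-R/N)^+)$ is homogeneous and Lipschitz on $\mathbb R_+^2$. By (10),

$$\frac1n\sum_j\phi(\bar q_j)=\sum_l\Psi\Big(\int_{V_l}\eta\,dU,\ U(V_l)\Big)+o_P(1).$$

Jensen's inequality gives the third claim. ■

*Proof of Theorem 4.1:* Comparing with the reference plan gives

$$\frac{\langle\mathbf C,\mathbf X\rangle}n+\frac\gamma n\sum_j\phi(1-w_j)\le\omega+\gamma\Big(\frac1n\sum_j\phi(1-\eta_j)+o_P(1)\Big).$$

The cost is therefore $o_P(n)$, and Lemma 4 applies. Drop the cost term, divide by $\gamma$, and use Lemma 4 with $f=\phi'(1-\eta)$. This gives

$$\frac1n\sum_j\Big[\phi(1-w_j)-\phi(1-\eta_j)-\phi'(1-\eta_j)(\eta_j-w_j)\Big]\le o_P(1).$$

Each bracket is nonnegative. By strict convexity and compactness, it is bounded away from zero when $|w_j-\eta_j|\ge\theta$, for any fixed $\theta>0$. Hence $\frac1n\sum_j|w_j-\eta_j|=o_P(1)$. Each term of the last sum in (9) is at most $2|w_j-\eta_j|$, so $\mathrm{err}_n\to R^*$. ■

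*Proof of Theorem 4.2(a):* The marginals are integral, so every vertex of (1) is integral and $\hat y_j=w_j$. The optimal cost is at most $\omega n=o_P(n)$. By (9) and Lemma 4 with $f=1-2\eta$, the error tends to

$$\int\big(\eta+\eta(1-2\eta)\big)\,dU=2\int\eta(1-\eta)\,dU.\qquad■$$

### E. Proof of Theorem 4.2(b)

A *level-$k$ interval* is one of the $2^k$ intervals of length $3^{-k}$ in the construction of the middle-thirds Cantor set.

*Lemma 6:* There are $L\in\mathbb N$ and $\theta\in(0,1)$ with the following property. Let $\Phi(z)=\sum_ia_ie^{-t(z-x_i)^2}$ be a finite sum with $a_i\ge0$, $t\in[1,9]$, and no $x_i$ in $(\frac13,\frac23)$. Then $|\Phi-1|>\theta$ throughout some level-$L$ interval.

*Proof:* Suppose not. Then for each $L\ge2$, some such $\Phi_L$, with parameter $t_L$, is within $1/L$ of $1$ at a point of every level-$L$ interval. Write

$$e^{t_Lz^2}\Phi_L(z)=\int e^{2t_L(z-1/2)x}\,d\nu_L(x),$$

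where $\nu_L$ is a nonnegative measure that gives no mass to $(\frac13,\frac23)$. This function of $z$ is convex, so it is at most $2e^9$ on $[\frac19,\frac89]$.

The measures $\nu_L$ thus have uniformly bounded exponential moments. Along a subsequence, $t_L\to t$ and $\nu_L\to\nu$ weakly, and the transforms converge locally uniformly on $(\frac19,\frac89)$. The limit equals $e^{tz^2}$ at the Cantor points of this interval. By analyticity, it equals $e^{tz^2}$ on the whole interval. So $\nu$ is a multiple of a nondegenerate Gaussian law. This contradicts $\nu((\frac13,\frac23))=0$. ■

*Proof of Theorem 4.2(b):* Let $U$ be the equal mixture of the Cantor measure and an atom at $2$. Let $\eta=\frac12-\delta$ on the Cantor set and $\eta(2)=1$, where $\delta\in(0,\frac14]$ is chosen below. Every row has mass $1$.

The minimizer of (3) has positive $\mathbf X$ and $\mathbf q$. Its optimality conditions give numbers $a_i>0$ with

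$$X_{ij}=a_iq_je^{-C_{ij}/\gamma},\qquad\frac{w_j}{1-w_j}=\Phi(z_j),\quad\text{where }\Phi(z)=\sum_ia_ie^{-(z-x_i)^2/\gamma}.\tag{11}$$

Define

$$\Theta=\frac1n\sum_{z_j\le1}\Big|w_j-\frac12\Big|+\frac1n\sum_{z_j=2}q_j.$$

We claim that, with probability tending to $1$, we have $\Theta\ge c_1$ for all $\gamma>0$ simultaneously. Here $c_1\in(0,\frac14]$ does not depend on $\delta$. Put $k_n=\lfloor\log_2n\rfloor$, and let $\kappa\in(0,1)$ be a small constant.

**Case 1: $\gamma\le\kappa9^{-k_n}$.** Call a level-$k_n$ interval *special* if it contains exactly one column, and its left third contains this column and at least one row. Each interval is special with probability bounded below, uniformly in $\delta$. By McDiarmid's inequality, at least $c_2n$ intervals are special with probability tending to $1$, for some constant $c_2\le1$.

Put $A=2/c_2$. Discard an interval if, for some $u\ge1$, its ancestor $u$ levels up contains more than $A4^u$ columns. This discards at most $\sum_{u\ge1}2^un/(A4^u)=c_2n/2$ intervals.

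Let $i$ and $j$ be the row and column of a remaining special interval. They are within $3^{-k_n-1}$ of each other. A column that first appears in the ancestor $u$ levels up is at distance at least $3^{u-1-k_n}$ from $x_i$. The columns at $2$ obey the same bounds on number and distance, with $u=k_n+1$. If $w_j\le2/3$, then $q_j\ge1/3$, and (11) gives

$$\sum_{j'\ne j}X_{ij'}\le3X_{ij}\sum_{u\ge1}A4^ue^{-(9^{u-1}-1/9)/\kappa}\le\frac{X_{ij}}4$$

for small $\kappa$. This forces $w_j\ge X_{ij}\ge4/5$, a contradiction. So $w_j>2/3$, and $\Theta\ge c_2/12$.

**Case 2: $\kappa9^{-k_n}<\gamma<1$.** Choose $k\ge0$ with $9^{-k}/\gamma\in(1,9]$. Then $k\le k_n+\log_9(1/\kappa)$. Rescale each level-$k$ interval to $[0,1]$ and apply Lemma 6. Each such interval has a level-$(k+L)$ subinterval in which every column satisfies $|w_j-\frac12|\ge\theta/6$.

Let $N_k$ be the sum, over the level-$k$ intervals, of the smallest column count among their $2^L$ subintervals. Then $\Theta\ge\theta N_k/(6n)$.

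A subinterval has expected count $\mu=n2^{-k-L-1}$, which is bounded below. The smallest of the $2^L$ counts has expectation at least a constant times $\mu$. For large $\mu$ this follows from Chebyshev's inequality. For bounded $\mu$, all the counts equal $1$ with probability bounded below. Hence $\mathbb EN_k\ge2c_3n$ for some constant $c_3>0$.

By McDiarmid's inequality and a union bound over $\mathcal O(\log n)$ levels, $N_k\ge c_3n$ for all these $k$ with probability tending to $1$. So $\Theta\ge\theta c_3/6$.

**Case 3: $\gamma\ge1$.** Now $\Phi(2)\le e^4\Phi(z)$ for all $z\in[0,1]$. So either every column in $[0,1]$ has $w_j\ge2/3$, or every column at $2$ has $q_j\ge1/(1+2e^4)$. Each group has $n/2+o_P(n)$ columns, so $\Theta$ is bounded below. This proves the claim.

Finally, $\sum_jw_j=\lfloor\pi n\rfloor$ with $\pi=\frac34-\frac\delta2$. Therefore

$$\frac1n\sum_{z_j\le1}\Big(\frac12-w_j\Big)+\frac1n\sum_{z_j=2}q_j=\frac\delta2+o_P(1).$$

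Let $\zeta n$ be the number of columns in $[0,1]$ with $w_j>1/2$. The last identity gives $\Theta\le\delta/2+\zeta+o_P(1)$. Taking $\delta=c_1$, we obtain $\zeta\ge c_1/2-o_P(1)$. Each of these columns contributes $2\delta$ to the last sum in (9). Hence $\mathrm{err}_n\ge R^*+c_1^2-o_P(1)$, and we may take $c_0=c_1^2/2$. ■
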